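# OPTIMAL POSTERIOR-SAMPLE RATES FOR VERIFIED LINEAGE COMMITMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior lineage sampling uses $S$ simulated fitness landscapes to choose $b$ sequences for assay, then commits to the mutation tree with the best measured value. Its existing guarantee bounds regret by the unmeasured mass of optimal leaves plus $O(K\sqrt{\log(2|\mathfrak Q|/\delta)/S})$, where $K$ caps the number of leaves and $\mathfrak Q$ is the family of admissible pools. We improve both terms. Let each landscape offer a *menu* of $J$ condition-to-leaf assignments, and let $L$ be the least regret that an admissible pool certifies from these menus. For a fixed niche, one batch of noise-free assays, utilities in $[0,1]$ and any posterior, one rule attains regret $L+O(\sqrt{L\Gamma/S}+\Gamma/S)$ with probability $1-\delta$, simultaneously for all $J$, where $\Gamma=\min\{b\log(2J),\log|\mathfrak Q|\}+\log(2/\delta)$. The case $J=1$ implies the earlier bound up to an absolute constant, without the factor $K$ or any dependence on library size. The case $J=\infty$ competes with the best pool. We prove a matching lower bound for unconstrained pools, best-$J$ menus, $L\le1/4$ and $\delta\le1/16$, in every tree family with at least $\max\{4b,2K\}$ possible leaves. For fixed $J$, doubling the pool reduces the expected excess to $O(b\log(2J(1+SL/b))/S)$, which is also optimal in sufficiently large libraries.

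## 1 INTRODUCTION

Model-guided protein engineering has to turn simulated landscapes into a short list of experiments. EGRET (Anonymous, 2027) does this for repertoires that share a mutation tree. It optimizes a tree on each posterior draw, assays the sequences that most often appear as leaves, and selects a final tree from measured utilities. Let $\lambda(Q)$ be the expected number of optimal leaves outside a pool $Q$. The main guarantee of that work, its Proposition C.2, states that with probability at least $1-\delta$ the selected pool $\widetilde Q$ has posterior simple regret

$$
\mathcal R(\widetilde Q)\le\min\Big\{1,\ \min_{Q\in\mathfrak Q}\lambda(Q)+2K\sqrt{\frac{\log(2|\mathfrak Q|/\delta)}{2S}}\Big\}.\tag{1}
$$

Consider a variant that is nearly optimal in every plausible landscape but optimal in none. It has no leaf mass, so Eq. 1 gives no credit for measuring it, although that measurement could remove almost all regret. Comparing with the best pool corrects this, but a union bound then charges $b\log(N/b)$ for a library of $N$ sequences. We ask how many draws are needed when runners-up are allowed to count.

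The answer depends on the number $J$ of alternatives that each draw retains. For any admissible family, the statistical cost is at most of order $b\log(2J)$, however large the library and the trees are. The proof rests on one random process that builds a pool by sampling in proportion to remaining regret. With probability at least $(\varepsilon/4J)^b$, it returns a subset of any prescribed pool whose regret is within a factor $1+\varepsilon$ of that pool's. Because the approximation is multiplicative, chaining along this process loses no logarithm when regret is small.

**Contributions.** ① **A stronger guarantee at the same assay budget.** Theorem 1 replaces leaf mass by a hierarchy of benchmarks, each at least as large as the best attainable regret, and adapts to the best level. ② **Matching lower bounds.** Theorem 2 shows that the rate is jointly optimal in $b,J,N,S,\delta$ and the benchmark value, under the restrictions in the abstract. ③ **The value of additional assays.** Theorems 3 and 4 determine the expected rate for $2b$ assays in large libraries. Theorem 5 gives a single-pass rule that uses more assays and avoids optimizing over pools.

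Table 1: Orders of the guarantees for unconstrained pools and constant $\delta$. Here $L$ is the best menu regret of $b$ sequences, $\kappa=\log(1+\min\{J,N/b\})$ and $\eta\le1/2$.

| Result | Pool size | Benchmark | Excess regret |
|---|---|---|---|
| Eq. 1 | $b$ | leaf mass | $K\sqrt{b\log(eN/b)/S}$ |
| Theorem 1 | $b$ | $L$ | $\sqrt{Lb\kappa/S}+b\kappa/S$ |
| Theorem 3 | $2b$ | $L$ | $b\log(2J(1+SL/b))/S$ |
| Theorem 5 | $O(Jb/\eta)$ | $L$ | $\eta L+b/S$ |

## 2 RELATED WORK

**Selecting sets from samples.** Fromer et al. (2024) fill a batch with the candidates most likely to be optimal, which is the single-leaf form of EGRET's rule. For maximum coverage with $b$ of $N$ sets, Kehne (2026) proves sample complexity $\Theta(b\log N/\varepsilon^2)$ when $N\ge b^{1+\Omega(1)}$. Like that work, our first lower bound uses independent blocks. Balcan et al. (2021) bound the generalization error of algorithm portfolios up to logarithmic factors. In our setting, a growth-function argument over the at most $SJK$ sequences on sampled menus gives complexity $b\log(e+SJK/b)$. Theorem 1 removes both $S$ and $K$ from this logarithm. The quantity $b\log J$ also appears in mistake bounds for disjunctions over sparse examples (Blum et al., 1995).

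**Small-loss and fast rates.** For some VC classes, every proper learner loses a factor $\sqrt{\log(1/L)}$ in the small-loss rate (Hanneke et al., 2024). The optimal binary classifier of Mathiasen et al. (2026) is not confined to the class, whereas we must return a pool. We show that empirical minimization has no such loss on menu regret. That two choices can remove the square-root term is known for finite expert sets (Bhaskara et al., 2023), and Li et al. (2026) study extra output slots in list learning. Our two-pool rule follows the pattern of the star algorithm of Audibert (2007). What Theorems 3 and 4 add is the sharp, library-free complexity for pools. The analysis uses offset symmetrization (Liang et al., 2015) and chaining with a reference measure (Audibert & Bousquet, 2007).

**Branching on uncovered elements.** Skowron & Faliszewski (2013) approximate bounded-frequency coverage by sampling an uncovered element and branching on the sets that contain it. Kar et al. (2026) give a deterministic weighted scheme for bounded-arity constraints. Related sampling ideas appear in Pitt (1985) and Aggarwal et al. (2009). We borrow this idea, extend it to maxima of $J$ additive functions of unrestricted arity, and use it to control statistical error.

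## 3 PROBLEM FORMULATION

**Assay model.** Fix a niche $C$ of $M$ conditions and a finite family of feasible trees, each with at most $K$ leaves. Let $\mathcal X$ be the set of $N$ sequences that are leaves of some feasible tree. The landscape $F:\mathcal X\times C\to[0,1]$ has an arbitrary posterior distribution. A tree $T$ with leaf set $\partial T$ has value and certificate

$$
V_F(T)=\frac1M\sum_{c\in C}\max_{x\in\partial T}F(x,c),\qquad
\underline V_Q(T)=\frac1M\sum_{c\in C}\max_{x\in\partial T\cap Q}F(x,c),
$$

where $Q\subseteq\mathcal X$ is the assayed pool and an empty maximum is zero. We commit to $\widehat T_Q$, the first maximizer of $\underline V_Q$ in a fixed ordering of the trees. Let $T^\star$ be a tie-broken maximizer of $V_F$, with value $V_F^\star$. Then

$$
\mathcal R(Q)=\mathbb E\big[V_F^\star-V_F(\widehat T_Q)\big],\qquad \lambda(Q)=\mathbb E\,|\partial T^\star\setminus Q|.
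$$

The admissible family $\mathfrak Q$ is any nonempty collection of pools of size at most $b$, where $b\ge1$. A rule observes independent draws $F_1,\dots,F_S$. The expectation in $\mathcal R$ is over a fresh landscape, with the pool held fixed.

**Menus.** An *assignment* is a map $\sigma:C\to\mathcal X$ whose image lies in the leaf set of a feasible tree. It defines a measure on sequences,

$$
w_\sigma(Q)=\frac1M\sum_{c:\,\sigma(c)\in Q}F(\sigma(c),c),
$$

which satisfies $w_\sigma(\mathcal X)\le V_F^\star$ and $\max_\sigma w_\sigma(Q)=\max_T\underline V_Q(T)$. For each integer $J\ge1$, fix a measurable rule that maps $F$ to a nonempty menu $\mathcal M_J(F)$ of at most $J$ assignments. Define

$$
\ell^J_F(Q)=V_F^\star-\max_{\sigma\in\mathcal M_J(F)}w_\sigma(Q),\qquad \ell^\infty_F(Q)=V_F^\star-V_F(\widehat T_Q).
$$

These losses lie in $[0,1]$. Write $L_J$ for the posterior mean of $\ell^J_F$ and $\widehat L_J$ for its average over the draws. A certificate never exceeds the true value, so $\mathcal R=L_\infty\le L_J$ for every $J$.

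**Standard menus.** The upper bounds allow any menus. The lower bounds and the comparison with Eq. 1 use the following *standard* ones. For $J=1$, the menu assigns each condition $c$ to its best leaf $x_c^\star$ in $T^\star$. For $J\ge2$, it lists the $J$ assignments with largest $w_\sigma(\mathcal X)$, breaking ties toward fewer distinct sequences. In particular,

$$
L_1(Q)=\frac1M\sum_{c\in C}\mathbb E\big[F(x_c^\star,c)\mathbf 1\{x_c^\star\notin Q\}\big]\le\min\{1,\lambda(Q)\}.\tag{2}
$$

## 4 METHODOLOGY

**Penalized menu selection.** For $\delta\in(0,1)$, put $\Gamma_J=5b\log(10J)+\log(3/\delta)$ for finite $J$, and $\Gamma_\infty=\log(3|\mathfrak Q|/\delta)$. Select

$$
(\widehat J,\widehat Q)\in\arg\min_{J\in\mathbb N\cup\{\infty\},\ Q\in\mathfrak Q}\Big\{\sqrt{\widehat L_J(Q)}+8\sqrt{\Gamma_J/S}\Big\}.\tag{3}
$$

With $J$ fixed, this is plain minimization of $\widehat L_J$. For $J=1$ and unconstrained pools, it amounts to sorting sequences by their total sampled weight.

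**Complementary second pool.** If $2b$ assays are available, fix a finite $J$ and choose

$$
Q_1\in\arg\min_{Q\in\mathfrak Q}\widehat L_J(Q),\qquad Q_2\in\arg\min_{Q\in\mathfrak Q}\widehat L_J(Q_1\cup Q).\tag{4}
$$

Both pools use the same draws and are assayed together.

**Regret-weighted sampling.** Fix a finite $J$ and a cap $n$, and start from $P=\emptyset$. For $s=1,\dots,S$, accept $F_s$ with probability $\ell^J_{F_s}(P)$. On acceptance, sample one sequence from $\mathcal X\setminus P$ proportionally to $w_\sigma$, for each $\sigma\in\mathcal M_J(F_s)$ with $w_\sigma(\mathcal X\setminus P)>0$. Add the sampled sequences to $P$. Stop early after $n$ acceptances.

## 5 THEORETICAL FOUNDATION

### 5.1 Analytical Derivations

**Branching structure.** Call a nonincreasing function $\Lambda:2^{\mathcal X}\to[0,\infty)$ *$J$-branching* if, for every $P$, there is a measure $g_P$ on $\mathcal X\setminus P$ with

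$$
g_P(\mathcal X\setminus P)\le J\Lambda(P),\qquad g_P(Q\setminus P)\ge\Lambda(P)-\Lambda(Q)\quad\text{for all }Q\supseteq P.
$$

Adding or integrating these measures shows that sums and expectations preserve the property with the same $J$. We take all such measures to depend measurably on $F$.

**Lemma 1** (Menu regret branches). *Fix $F$ and a finite $J$, and write $\ell=\ell_F^J$. Given $P$, let $q_\sigma$ be the normalized restriction of $w_\sigma$ to $\mathcal X\setminus P$, or zero if that restriction vanishes. For every $Q\supseteq P$, some $\sigma\in\mathcal M_J(F)$ satisfies*

$$
\ell(P)\,q_\sigma(Q\setminus P)\ge\ell(P)-\ell(Q).
$$

*Hence $\ell$ is $J$-branching, with $g_P=\ell(P)\sum_{\sigma\in\mathcal M_J(F)}q_\sigma$.*

*Proof.* Assume $D:=\ell(P)-\ell(Q)>0$, as otherwise there is nothing to prove. Let $\sigma$ maximize $w_\sigma(Q)$ on the menu. Then $u:=w_\sigma(Q\setminus P)\ge D$. Since $w_\sigma(\mathcal X)\le V_F^\star$, we also have $z:=w_\sigma(\mathcal X\setminus Q)\le\ell(Q)$. Therefore

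$$
q_\sigma(Q\setminus P)=\frac{u}{u+z}\ge\frac{D}{D+\ell(Q)}=\frac{D}{\ell(P)}.\qquad\square
$$

The normalization of $q_\sigma$ is what eliminates $K$. An assignment that improves substantially on $P$ has much of its unmeasured weight inside $Q$, however many leaves it uses.

**One measure for all pools.** For a $J$-branching $\Lambda$, define the set of *cores* of $Q$ by

$$
G_\varepsilon(Q)=\{P\subseteq Q:\Lambda(P)\le(1+\varepsilon)\Lambda(Q)\}.
$$

**Lemma 2** (Core measure). *There is a probability measure $\mu$ on subsets of $\mathcal X$ such that $\mu(G_\varepsilon(Q))\ge(\varepsilon/4J)^b$ for all $|Q|\le b$ and all $\varepsilon\in(0,1]$.*

*Proof.* Run a Markov chain from $P_0=\emptyset$. At a state $P$ with $\Lambda(P)>0$, add $x$ with probability $g_P(\{x\})/(J\Lambda(P))$, and otherwise stay at $P$. States with $\Lambda(P)=0$ are absorbing. Let $\mu$ be the law of the state at an independent uniform time in $\{0,\dots,b\}$.

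If $P\subseteq Q$ is not a core, then $\Lambda(P)>0$ and $\Lambda(P)-\Lambda(Q)\ge\varepsilon\Lambda(P)/2$. The next step thus adds an element of $Q\setminus P$ with probability at least $\varepsilon/2J$. Since $Q$ is itself a core, induction on $|Q\setminus P|$ shows that the chain visits a core by time $b$ with probability at least $(\varepsilon/2J)^b$. The uniform time costs a further factor $1/(b+1)\ge2^{-b}$. □

**From cores to uniform deviations.** In the next two lemmas, $\ell_F$ is any $[0,1]$-valued loss that is $J$-branching for every $F$. Its mean is $L$ and its sample average is $\widehat L$.

**Lemma 3** (Offset inequality). *For every $\theta>0$,*

$$
\mathbb E\exp\Big(S\max_{|Q|\le b}\big[\theta(L(Q)-\widehat L(Q))-11\theta^2(L(Q)+\widehat L(Q))\big]\Big)\le(16J)^{3b/2}.
$$

*Proof.* Introduce independent copies $F'_s$ and independent uniform signs $\xi_s$. Put

$$
\Lambda(Q)=\sum_{s=1}^S\big(\ell_{F_s}(Q)+\ell_{F'_s}(Q)\big),\qquad v(Q)=\big(\ell_{F'_s}(Q)-\ell_{F_s}(Q)\big)_{s\le S}.\tag{5}
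$$

Exchanging $F_s$ with $F'_s$ preserves $\Lambda$ and negates the $s$th coordinate of $v$. By Jensen's inequality over the copies and this symmetry, the left side is at most

$$
\mathbb E\exp\max_{|Q|\le b}\big[\theta\langle\xi,v(Q)\rangle-11\theta^2\Lambda(Q)\big].
$$

Condition on all landscapes, and take $\mu$ from Lemma 2 applied to $\Lambda$.

Fix $Q$, and let $\nu_k$ be $\mu$ conditioned on $G_{4^{-k}}(Q)$, for $k\ge0$. Monotonicity and the inequality $(a-a')^2\le a+a'$ on $[0,1]^2$ give, for every $P$ in that set,

$$
\|v(P)-v(Q)\|_2^2\le\Lambda(P)-\Lambda(Q)\le4^{-k}\Lambda(Q),\qquad\|v(P)\|_2^2\le\Lambda(P)\le2\Lambda(Q).
$$

Let $u_0=v(P)$ with $P\sim\nu_0$. For $k\ge1$, let $u_k=v(P)-v(P')$ with $(P,P')\sim\nu_k\otimes\nu_{k-1}$. Their means $\bar u_k$ telescope to $\sum_k\bar u_k=v(Q)$. Moreover $\|u_k\|_2^2\le d_k\Lambda(Q)$, where $d_0=2$ and $d_k=9\cdot4^{-k}$ for $k\ge1$.

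Set $\alpha_k=2^{-k-1}$ and $\theta_k=\theta/\alpha_k$. Define

$$
Z_k=\int\exp\big(\theta_k\langle\xi,u\rangle-\theta_k^2\|u\|_2^2/2\big),
$$

where $u=v(P)$ is integrated against $\mu$ for $k=0$, and $u=v(P)-v(P')$ is integrated against $\mu\otimes\mu$ for $k\ge1$. The variables $Z_k$ do not depend on $Q$, and $\mathbb E_\xi Z_k\le1$. Restricting each integral to the relevant cores and applying Jensen's inequality gives

$$
\theta_k\langle\xi,\bar u_k\rangle\le\log Z_k+H_k+\theta_k^2d_k\Lambda(Q)/2,
$$

where, by Lemma 2, we may take $H_0=b\log(4J)$ and $H_k=b\log(4^{2k+1}J^2)$ for $k\ge1$.

Multiply by $\alpha_k$ and sum. We have $\sum_k\alpha_k=1$, $\sum_kd_k/(2\alpha_k)=11$ and $\sum_k\alpha_kH_k=\frac32b\log(16J)$. Concavity of the logarithm yields

$$
\theta\langle\xi,v(Q)\rangle-11\theta^2\Lambda(Q)\le\log\sum_k\alpha_kZ_k+\tfrac32b\log(16J).
$$

The right side is the same for every $Q$. Exponentiate and take expectations. □

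The best $\theta$ depends on $L(Q)$. The core measure also bounds the number of scales on which $L(Q)$ can lie, so adapting to the scale introduces no dependence on $S$.

**Lemma 4** (Uniform certificate). *With probability at least $1-\delta$, every $|Q|\le b$ satisfies*

$$
\sqrt{L(Q)}\le\sqrt{\widehat L(Q)}+8\sqrt\gamma,\qquad\gamma:=\frac{\frac52b\log(10J)+\log(1/\delta)}S.
$$

*Proof.* Among the values $L(Q)$ with $|Q|\le b$, let $r_1$ be the smallest positive one, and let $r_{i+1}$ be the smallest one exceeding $2r_i$. The intervals $[r_i,2r_i]$ are disjoint and contain all positive values.

Apply Lemma 2 to $L$ with $\varepsilon=1$. Every core of a pool with value $r_i$ has value in $[r_i,2r_i]$. These sets of cores are disjoint for different $i$, so there are at most $(4J)^b$ intervals.

Take $\theta_i=\sqrt\gamma/(4\sqrt{r_i})$. Since $4J(16J)^{3/2}\le(10J)^{5/2}$, Lemma 3, Markov's inequality and a union bound give, with probability at least $1-\delta$,

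$$
\theta_i\big(L(Q)-\widehat L(Q)\big)\le11\theta_i^2\big(L(Q)+\widehat L(Q)\big)+\gamma\quad\text{for all }i\text{ and all }|Q|\le b.
$$

Write $x=\sqrt{L(Q)}$ and $y=\sqrt{\widehat L(Q)}$. We may assume $y<x$, and we choose $i$ with $x^2\in[r_i,2r_i]$. Dividing by $\theta_i(x+y)$ gives

$$
x-y\le11\theta_ix+\frac{\gamma}{\theta_ix}\le\Big(\frac{11\sqrt2}{4}+4\Big)\sqrt\gamma\le8\sqrt\gamma.\qquad\square
$$

**A single pool.** For one $[0,1]$-valued loss, the relative-entropy tail bound of Hoeffding (1963) and the inequality $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ give

$$
\Pr\Big\{\pm\Big(\sqrt{\widehat L}-\sqrt L\Big)>\sqrt{t/S}\Big\}\le e^{-t}\quad\text{for each sign and all }t>0.\tag{6}
$$

### 5.2 Guarantees at the Exact Assay Budget

**From menu regret to verified regret.** Lemma 4 makes the objective in Eq. 3 an upper confidence bound on $\sqrt{\mathcal R}$, which gives the main result.

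**Theorem 1** (Verified menu guarantee). *For any posterior, admissible family and menus, with probability at least $1-\delta$ the pool in Eq. 3 satisfies*

$$
\sqrt{\mathcal R(\widehat Q)}\le\min_{J\in\mathbb N\cup\{\infty\},\ Q\in\mathfrak Q}\Big\{\sqrt{L_J(Q)}+9\sqrt{\Gamma_J/S}\Big\}.\tag{7}
$$

*Equivalently, $\mathcal R(\widehat Q)\le L_J(Q)+18\sqrt{L_J(Q)\Gamma_J/S}+81\Gamma_J/S$ for all $J$ and all $Q\in\mathfrak Q$. For a fixed $J$, any minimizer of $\widehat L_J$ over $\mathfrak Q$ satisfies the same bound for that $J$, with the same probability.*

*Proof.* For each finite $J$, apply Lemmas 1 and 4 with failure probability $\delta/(3J(J+1))$. Since $J(J+1)\le(10J)^{5/2}$, the resulting $\gamma$ is at most $\Gamma_J/S$. For $J=\infty$, apply Eq. 6 to each admissible pool with $t=\Gamma_\infty$. Outside an event of probability $2\delta/3$, we obtain

$$
\sqrt{\mathcal R(Q)}\le\sqrt{L_J(Q)}\le\sqrt{\widehat L_J(Q)}+8\sqrt{\Gamma_J/S}\quad\text{for all }J\text{ and all }Q\in\mathfrak Q.
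$$

Let $(J^\circ,Q^\circ)$ be a deterministic minimizer of the right side of Eq. 7. By Eq. 6, outside a further event of probability $\delta/3$,

$$
\sqrt{\widehat L_{J^\circ}(Q^\circ)}\le\sqrt{L_{J^\circ}(Q^\circ)}+\sqrt{\Gamma_{J^\circ}/S}.
$$

Comparing $(\widehat J,\widehat Q)$ with $(J^\circ,Q^\circ)$ in Eq. 3 proves Eq. 7. The argument for fixed $J$ is identical. □

Since $L_\infty\le L_J$, one may use $\min\{\Gamma_J,\Gamma_\infty\}$ with the benchmark $L_J$ in Eq. 7. This is the form stated in the abstract.

**Hitting posteriors.** The lower bounds need no special tree geometry. Let $T_0$ be the first tree in the fixed ordering. Let $A\subseteq\mathcal X\setminus\partial T_0$ be random with $|A|\le J$, and put $F(x,c)=\mathbf 1\{x\in A\}$. Under standard menus,

$$
\mathcal R(Q)=L_J(Q)=\Pr\{A\ne\emptyset,\ A\cap Q=\emptyset\}.\tag{8}
$$

To see this, note that both losses vanish when $A=\emptyset$. Otherwise $V_F^\star=1$, and the menu contains every constant assignment to an element of $A$. If $Q$ meets $A$, both losses again vanish. If it does not, all certificates are zero and the committed tree is $T_0$, whose value is zero.

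**Theorem 2** (Minimax optimality). *Take any tree family with $N\ge\max\{4b,2K\}$, standard menus, and all $b$-subsets as $\mathfrak Q$. Let $J\in\mathbb N\cup\{\infty\}$, $r\in[0,1/4]$, $\delta\in(0,1/16]$ and $k=1+\lfloor\log_2\min\{J,N/(4b)\}\rfloor$. For every randomized rule that maps $S$ draws to a pool $\widehat Q$ of size at most $b$, there is a posterior with $\min_{Q\in\mathfrak Q}L_J(Q)=r$ under which, with probability at least $\delta$,*

$$
\sqrt{\mathcal R(\widehat Q)}\ge\sqrt r+\frac1{32}\min\Big\{1,\sqrt{\frac{bk+\log(1/\delta)}S}\Big\}.
$$

Here $\min\{\Gamma_J,\Gamma_\infty\}=O(bk+\log(1/\delta))$, because $|\mathfrak Q|\le(eN/b)^b$. Theorems 1 and 2 therefore match up to absolute constants.

*Proof.* Put $d=bk$ and

$$
h=\min\Big\{\frac14,\sqrt{\frac{\max\{d,\log(1/\delta)\}}{8S}}\Big\},\qquad\Delta=(\sqrt r+h)^2-r.
$$

Since $b2^k\le N/2\le N-K$, we can label sequences outside $\partial T_0$ by pairs $(a,\omega)\in[b]\times\{\pm1\}^k$. We call $a$ the block. The sets $A_{a,i,\pm}=\{(a,\omega):\omega_i=\pm1\}$ have size $2^{k-1}\le J$.

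For $\tau\in\{\pm1\}^{b\times k}$, define a hitting posterior as follows. For each $(a,i)$, give probability $(r+\Delta)/d$ to the set with sign $\tau_{ai}$ and $r/d$ to the opposite set. These probabilities total $2r+\Delta<1$. The remainder goes to $A=\emptyset$.

Given $|Q|\le b$, let $n_a$ count its elements in block $a$. Put $\widehat\omega_a=\omega$ if $(a,\omega)$ is its only element there, and $\widehat\omega_a=0$ otherwise. The probability that $Q$ hits a set from block $a$ is at most

$$
\frac{n_a(2r+\Delta)}{2b}+\frac{\Delta}{2d}\langle\tau_a,\widehat\omega_a\rangle.
$$

This holds with equality for $n_a\le1$. For $n_a\ge2$, the first term already covers the block's entire probability. Summing over blocks and using Eq. 8,

$$
\mathcal R(Q)\ge r+\Delta W,\qquad W:=\tfrac12\big(1-\langle\tau,\widehat\omega\rangle/d\big)\in[0,1].
$$

The pool $\{(a,\tau_a):a\in[b]\}$ has regret $r$, so the optimum is exactly $r$.

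If two sign arrays differ in $j$ entries, their $S$-draw laws have Hellinger affinity $\varrho=(1-jh^2/d)^S$. We use Le Cam's inequalities $\mathrm{TV}\le\sqrt{1-\varrho^2}$ and $1-\mathrm{TV}\ge\varrho^2/2$ (Tsybakov, 2009).

Suppose first that $d\ge\log(1/\delta)$. For $j=1$ we have $\varrho\ge7/8$, so $\mathrm{TV}\le1/2$. Under uniform $\tau$, it follows that $\mathbb E[\tau_{ai}\widehat\omega_{ai}]\le1/2$ for every entry, and hence $\mathbb EW\ge1/4$. Some $\tau$ therefore has $\Pr\{W\ge1/8\}\ge1/7\ge\delta$.

Suppose instead that $d<\log(1/\delta)$. Compare the all-plus and all-minus arrays, for which $\varrho^2\ge e^{-4Sh^2}\ge\sqrt\delta$. For any pool, their two values of $W$ sum to one. Under one of the two arrays, $\Pr\{W\ge1/2\}\ge\varrho^2/4\ge\delta$.

In both cases, with probability at least $\delta$, we get $\mathcal R(\widehat Q)\ge r+\Delta/8\ge(\sqrt r+h/8)^2$. Substituting $h$ proves the claim. □

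### 5.3 Guarantees with Additional Assays

**Why a second pool helps.** When two pools perform well on different landscapes, their union performs at least as well as the better one on each landscape. This gain offsets the variance responsible for the square-root term.

**Theorem 3** (Doubled-pool guarantee). *Fix any posterior, admissible family and menus, and a finite $J$. Let $L^\star=\min_{Q\in\mathfrak Q}L_J(Q)$. With probability at least $1-\delta$, the pools in Eq. 4 satisfy*

$$
\mathcal R(Q_1\cup Q_2)\le L^\star+\frac{31}S\Big(\min\big\{b\log\big(12J(1+SL^\star/b)\big),\ \log|\mathfrak Q|\big\}+\log\frac2\delta\Big).
$$

*Proof.* Drop the index $J$, let $Q^\star$ attain $L^\star$, and write $\widehat P=Q_1\cup Q_2$. For any set $P$, define functions of $F$ by

$$
f_P=\ell_F(P)-\ell_F(Q^\star),\qquad\phi_P=(f_P)_+-\tfrac34(f_P)_-.
$$

With $\theta=1/7$ and $\widehat{\mathbb E}$ denoting the sample average, put

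$$
\Psi(P)=\theta(\mathbb E-\widehat{\mathbb E})\phi_P-\theta^2(\mathbb E+\widehat{\mathbb E})|\phi_P|.
$$

Let $p,n$ be the posterior means of $(f_{\widehat P})_+,(f_{\widehat P})_-$, and let $\widehat p,\widehat n$ be their sample averages. Equation 4 and monotonicity give

$$
\widehat n-\widehat p=\widehat L(Q^\star)-\widehat L(\widehat P)\ge\widehat L(Q_1)-\widehat L(Q_1\cup Q^\star)\ge\widehat{\mathbb E}(f_{Q_1})_+\ge\widehat p.
$$

Thus $\widehat n\ge2\widehat p$. Writing $D=L(\widehat P)-L^\star=p-n$, we obtain

$$
49\,\Psi(\widehat P)=6p-6n-8\widehat p+\tfrac92\widehat n\ge6D.\tag{9}
$$

We next show that, for every $\varepsilon\in(0,1]$,

$$
\mathbb E\exp\Big(S\max_{|P|\le2b}\big[\Psi(P)-(\theta+\theta^2)\varepsilon(L(P)+\widehat L(P))\big]\Big)\le(4J/\varepsilon)^{2b}.\tag{10}
$$

Symmetrize as in Lemma 3, with $\Lambda$ from Eq. 5. The exponent becomes $\max_P[Y(P)-(\theta+\theta^2)\varepsilon\Lambda(P)]$, where

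$$
Y(P)=\theta\sum_s\xi_s\big(\phi_P(F'_s)-\phi_P(F_s)\big)-\theta^2\sum_s\big(|\phi_P(F'_s)|+|\phi_P(F_s)|\big).
$$

Since $(a-a')^2\le2(|a|+|a'|)$ on $[-1,1]^2$, we have $\mathbb E_\xi e^{Y(P)}\le1$ for each $P$. Both $\phi_P$ and $|\phi_P|$ are 1-Lipschitz functions of $\ell_F(P)$. Consequently every core $P'\in G_\varepsilon(P)$ satisfies

$$
Y(P)-(\theta+\theta^2)\varepsilon\Lambda(P)\le Y(P').
$$

By Lemma 2 with $2b$ in place of $b$, the exponential of the maximum is at most $(4J/\varepsilon)^{2b}\int e^{Y}d\mu$. This proves Eq. 10.

Take $\varepsilon=b/(3(b+SL^\star))$ and $t=\log(2/\delta)$. By Eqs. 6, 9 and 10, with probability at least $1-\delta$ we have both $\widehat L(\widehat P)\le\widehat L(Q^\star)\le2L^\star+2t/S$ and

$$
D\le\frac43\varepsilon\Big(D+3L^\star+\frac{2t}S\Big)+\frac{49}{6S}\big(2b\log(4J/\varepsilon)+t\big).
$$

If $D>0$, use $\varepsilon\le1/3$ and $\varepsilon L^\star\le b/(3S)$ to obtain

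$$
SD\le2.4\,b+29.4\,b\log(4J/\varepsilon)+16.3\,t\le31\big(b\log(4J/\varepsilon)+t\big).
$$

This is the first bound, as $4J/\varepsilon=12J(1+SL^\star/b)$.

For the second, sum $\mathbb E_\xi e^{Y(P)}\le1$ over the at most $|\mathfrak Q|^2$ unions of two admissible pools. Markov's inequality and Eq. 9 give $SD\le\frac{49}6(2\log|\mathfrak Q|+t)$ with probability at least $1-\delta$. Which of the two bounds is smaller does not depend on the draws, so no further union bound is needed. □

The rule does not depend on $\delta$, so integrating the tail gives the same order in expectation. Unlike Theorem 1, this bound has $SL^\star/b$ inside the logarithm. That term is necessary, even for $J=1$.

**Theorem 4** (Optimality of the doubled-pool rate). *Use standard menus, a finite $J$ and $r\in[0,1/4]$. Put*

$$
y=2J(1+Sr/b),\qquad\rho=2^{-11}\min\{1,b\log(y)/S\},\qquad q=\lceil64J(1+r/\rho)\rceil,
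$$

*and take any tree family with $N\ge bq+K$. For every randomized rule that maps $S$ draws to a pool $\widehat P$ of size at most $2b$, there is a posterior with $\min_{|Q|=b}L_J(Q)\le r$ and $\mathbb E\,\mathcal R(\widehat P)\ge r+\rho/2$.*

*Proof.* Take $b$ blocks of $q$ sequences outside $\partial T_0$. Let $\Theta$ contain one independent uniform sequence from each block. Given $\Theta$, generate a $J$-tuple as follows:

- With probability $r$, its entries are independent and uniform on the $bq$ sequences.
- With probability $\rho$, do the same, then replace a uniformly chosen entry by a uniform element of $\Theta$.
- Otherwise, output the empty symbol.

Let $A$ be the set of entries. Revealing the tuple can only help the rule. By Eq. 8, $L_J(\Theta)\le r$. A uniform entry lies in a pool $P$ of size at most $2b$ with probability at most $2/q$, so

$$
\mathcal R(P)\ge r+\rho-\rho\,\frac{|P\cap\Theta|}b-\frac{2J(r+\rho)}q\ge r+\rho\Big(\frac{31}{32}-\frac{|P\cap\Theta|}b\Big).\tag{11}
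$$

Let $\nu_\Theta$ be the law of one draw. Let $\nu_0$ output a uniform tuple with probability $r+\rho$, and the empty symbol otherwise. On tuples, $d\nu_\Theta/d\nu_0=(r+\rho qH/J)/(r+\rho)$, where $H$ counts entries in $\Theta$. For a uniform tuple, $H\sim\mathrm{Bin}(J,1/q)$. Therefore

$$
\mathrm{KL}(\nu_\Theta\|\nu_0)\le\chi^2(\nu_\Theta\|\nu_0)\le\frac{\rho^2q}{J(r+\rho)}\le128\rho.
$$

Put $\beta=\log(q/8)$. Since $\log y\le\sqrt y$, we have $J(1+r/\rho)\ge\sqrt y/2$, and hence $\beta\ge\max\{2,\frac12\log y\}$.

If the draws instead come from $\nu_0$, then $\widehat P$ is independent of $\Theta$. Multiplying over blocks gives $\log\mathbb E_0e^{\beta|\widehat P\cap\Theta|}\le2be^\beta/q=b/4$. The Donsker–Varadhan inequality, $\mathbb E Z\le\mathrm{KL}+\log\mathbb E_0e^Z$, applied to the joint laws of $\Theta$ and the draws, yields

$$
\mathbb E|\widehat P\cap\Theta|\le\frac{128\rho S+b/4}\beta\le\frac{(b/16)\log y+b/4}\beta\le\frac b4.
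$$

Averaging Eq. 11 over $\Theta$ shows that some $\Theta$ has the claimed regret. □

**Avoiding optimization over pools.** By Eq. 8, minimizing $\widehat L_J$ contains vertex cover when $J=2$. Regret-weighted sampling avoids this computation. Once $V_F^\star$ and the menu are available, it takes $O(JM)$ arithmetic and set operations per draw.

**Theorem 5** (Single-pass guarantee). *Fix any posterior and menus, a finite $J$ and $\eta\in(0,1)$. Let $L^\star=\min_{|Q|\le b}L_J(Q)$, $m=2(b+\log(2/\delta))$ and $n=\lceil m/\eta\rceil$. Regret-weighted sampling returns a pool $P$, not necessarily admissible, of size at most $Jn$. With probability at least $1-\delta$,*

$$
\mathcal R(P)\le\max\Big\{\frac{L^\star}{1-\eta},\ L^\star+\frac mS\Big\}.
$$

*Proof.* Drop the index $J$ and let $Q^\star$ attain $L^\star$. Let $P_s$ be the pool before step $s$. Let $I_s$ indicate acceptance, and let $Y_s$ indicate that the step adds an element of $Q^\star$. Both indicators are zero after stopping, and $\sum_sY_s\le b$.

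Apply Lemma 1 to $P_s\subseteq P_s\cup Q^\star$. Given $F_s$ and acceptance, $Y_s=1$ has probability at least $1-\ell_{F_s}(Q^\star)/\ell_{F_s}(P_s)$. Also $\Pr\{I_s=1\mid\text{past}\}=L(P_s)$. At every executed step, therefore,

$$
\Pr\{Y_s=1\mid\text{past}\}\ge L(P_s)-L^\star,\qquad\Pr\{Y_s=1\mid\text{past},I_s=1\}\ge1-\frac{L^\star}{L(P_s)}.
$$

Let $p_s$ be the conditional mean of $Y_s$, given either the past or the past together with $I_s$. In both cases the conditional mean of $e^{-Y_s}$ is at most $e^{-p_s/2}$, so $\mathbb E\exp\sum_s(p_s/2-Y_s)\le1$. By Markov's inequality, $\sum_sp_s\le m$ holds for both choices with probability at least $1-\delta$.

Assume $L(P)>L^\star$, and note that $L(P_s)\ge L(P)$ for every $s$. If all $S$ steps were executed, then $S(L(P)-L^\star)\le m$. Otherwise there were $n$ acceptances, and $n(1-L^\star/L(P))\le m\le\eta n$. Since $\mathcal R\le L$, the claim follows. □

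A pool size linear in $J$ is necessary for efficient rules. For fixed $J\ge3$ and $\varepsilon>0$, vertex cover in $J$-uniform hypergraphs is NP-hard to approximate within $J-1-\varepsilon$ (Dinur et al., 2005). Make all pairs of sequences feasible, and let $A$ be a uniform edge from the edge set $E$. By Eq. 8, a pool has regret below $1/|E|$ exactly when it is a cover. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule can attain the regret bound of Theorem 5 with $(J-1-\varepsilon)b$ sequences.

## 6 FURTHER DISCUSSION

**Consequences for EGRET's design.** Equations 2 and 7 imply Eq. 1 up to an absolute constant, now for the pool of Eq. 3. For unconstrained pools and constant $\delta$, the number of draws sufficient for excess $\varepsilon\le1$ over leaf mass falls from order $K^2b\log(eN/b)/\varepsilon^2$ to order $b/\varepsilon^2$. The fixed $J=1$ rule already achieves this, and it differs from EGRET only in weighting each leaf by the utility it contributes.

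The unmodified rule also gets a better bound. It minimizes the sample average of $|\partial T^\star\setminus Q|/K$, which is 1-branching. With $\lambda^\star=\min_{Q\in\mathfrak Q}\lambda(Q)$, Lemma 4 and Eq. 6 give, with probability at least $1-\delta$,

$$
\sqrt{\mathcal R(\widetilde Q)}\le\sqrt{\lambda(\widetilde Q)}\le\sqrt{\lambda^\star}+O\Big(\sqrt{K(b+\log(1/\delta))/S}\Big).
$$

**Runners-up can be decisive.** Take disjoint two-leaf trees as the only feasible trees, as in Proposition C.1 of Anonymous (2027), and give $T_0$ utility zero. Let one leaf $x_\circ$ of another tree always have utility $1-\varepsilon$, where $0<\varepsilon<1/M$. In one of $n\ge b$ further trees, chosen uniformly, let a designated leaf have utility one. All other utilities are zero. The best leaf-mass pool excludes $x_\circ$ and has regret at least $1-b/n$. In contrast, $L_2(\{x_\circ\})=\varepsilon$, so Theorem 1 gives regret $O(\varepsilon+(b+\log(1/\delta))/S)$ for unconstrained pools.

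**Menus of trees.** A nonincreasing loss that depends on only $D$ sequences is $D$-branching: give each of them outside $P$ mass $\Lambda(P)$. Theorems 1 and 3 therefore also apply to the full certificates of $J$ trees per draw, with $JK$ in place of $J$. These trees may come from a beam search. For fixed $J$, neither rule needs $V_F^\star$, and search error in the menus enters only through the benchmark.

**Limitations.** The results concern one batch of noise-free assays, a fixed niche and exact commitment, with regret measured under the posterior. The constants are not optimized, so Eq. 1 can be numerically smaller when $K$ and the library are small. The lower bounds range over arbitrary posteriors accessed through draws. They do not exclude faster methods that exploit an explicit Gaussian model.
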